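\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\MultiSbm}{\textbf{MultiSBM}}

\begin{document}

\title{A Short Proof of the MultiSBM Reduction\\ from Dueling to Cardinal Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the regret bound of Ailon, Karnin and Joachims for \MultiSbm, their black-box reduction from Dueling Bandits to stochastic Multi-Armed Bandits. The proof rests on one elementary fact: when a robust bandit policy is stopped at an arbitrary random time, its expected number of plays of a suboptimal arm is logarithmic in the expectation of that time. The theorem then follows from a single counting inequality, with no need to control the distribution of the number of steps given to each black box. The bound we obtain has explicit constants and allows a robustness parameter independent of both the horizon and the number of arms.
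\end{abstract}

\section{Introduction}\label{sec:intro}

A system that learns from clicks can often tell which of two options a user prefers, but not how much either is worth. The {\bf Utility-Based Dueling Bandits Problem (UBDB)} models this situation. In every round the learner offers two arms and earns the average of their hidden utilities. All it sees is the outcome of a noisy comparison between them.

\citet{AKJ14} showed that this game can be played using algorithms for the ordinary Multi-Armed Bandit (MAB) problem as black boxes. Their reduction \MultiSbm{} keeps one black box for each of the $K$ arms, and passes control in each round to the box of the arm most recently proposed. One might expect $K$ boxes to cost $K$ times the regret of one. Their Theorem~4.2 says that in the leading term they do not. The purpose of this paper is to prove that theorem simply.

{\bf Main results.}
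We prove the regret bound for \MultiSbm{} with arbitrary robust black boxes, including all of its lower order terms (Theorem~\ref{thm:main}). The obstacle is that the number of steps given to a box is random and depends on what the box itself has done, whereas robustness speaks only of fixed horizons. Lemma~\ref{lem:random} removes this obstacle in a few lines. The lemma and the theorem are proved in Appendix~\ref{app:main}, with Jensen's inequality as the only outside tool. The original theorem also asserts that UCB is an admissible black box, and we derive this from Hoeffding's inequality in Appendix~\ref{app:ucb}.

The argument works for every robustness parameter $\alpha\ge2$, while the original takes $\alpha=\max(3,\ln K/\ln\ln T)$ at horizon $T$. A separate argument, not needed for the main theorem, shows that bounds in expectation on the black boxes already suffice (Appendix~\ref{app:ext}).

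{\bf Contributions in relation to previous work.}
Three ideas below come from \citet{AKJ14}: fixing the randomness of each box in advance, noticing that all boxes face the same gaps, and using the fact that a rarely proposed arm has a rarely used box. To make the last idea rigorous, they prove a tail bound for the number of steps of each box and take a union bound over the doubly exponential horizons $e^{e^p}$. They then merge the two estimates into an auxiliary random variable and sum a series over its tail. A further union bound, over the $K$ boxes, is what makes $\alpha$ grow with $K$. Our proof needs none of these steps.

The closest later analysis we know is that of \citet{DWH20}, who treat a variant of \MultiSbm{} with additional feedback. They keep the original outline and the original choice of $\alpha$. \citet{ZS21} and \citet{SG22} obtain logarithmic dueling regret by playing two copies of Tsallis-INF against each other. That reduction is short, but it concerns a different algorithm and relies on the regret analysis of Tsallis-INF, so it does not yield the theorem considered here.

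Bounds valid at all times simultaneously are familiar for specific index policies \citep[e.g.,][]{ZWMR14}. Lemma~\ref{lem:random} is in that spirit, but extracts such a bound from the black-box hypothesis alone. Our treatment of UCB follows the standard argument of \citet{ACF02} and \citet{AMS09}, and we claim no novelty for it.

\section{Definitions}\label{sec:def}

Let $X$ be a set of $K\ge2$ arms. Each arm $x$ has a utility distribution on $[0,1]$ with mean $\mu(x)$. As in \citet{AKJ14}, the best arm $x^*$ is assumed unique. Write
\[
\Delta_x:=\mu(x^*)-\mu(x),\qquad H:=\sum_{x\ne x^*}1/\Delta_x .
\]
In round $t$ of the UBDB game the learner picks a \emph{left} arm $x_t$ and a \emph{right} arm $y_t$. Fresh utilities $u_t,v_t$ are drawn for these arms and kept hidden. The learner receives a bit $b_t$, equal to $1$ with probability $(1+v_t-u_t)/2$. Thus, given the past and $(x_t,y_t)=(x,y)$, the bit is Bernoulli with mean
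\begin{equation}\label{eq:link}
p_{xy}:=\frac{1+\mu(y)-\mu(x)}2 .
\end{equation}
The regret is $R(T):=\sum_{t\le T}\bigl(\mu(x^*)-(u_t+v_t)/2\bigr)$, so that
\begin{equation}\label{eq:regret}
\E[R(T)]=\E\sum_{t\le T}\frac{\Delta_{x_t}+\Delta_{y_t}}2 .
\end{equation}

A \emph{Singleton Bandit Machine} (SBM) is a copy of a MAB policy with its own memory, clock and random bits. The call $\operatorname{advance}(S)$ returns the arm that machine $S$ plays next, and $\operatorname{feedback}(S,b)$ gives it the reward $b$.

\subsection{Robust MAB Policies}

In a MAB game the policy plays one arm per step and observes a fresh reward in $[0,1]$ from that arm's distribution. The \emph{gap} of an arm is the largest mean reward minus the arm's own. The following is Definition~4.1 of \citet{AKJ14}.

\begin{defn}\label{def:robust}
A MAB policy is \emph{$\alpha$-robust} if, for each arm of gap $\delta>0$ and each $n\ge1$, the number $N(n)$ of plays of that arm in the first $n$ steps satisfies
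\[
\Pr[N(n)>s]<\frac2\alpha\,(s/2)^{-\alpha}
\qquad\text{for all positive } s\ge4\alpha\delta^{-2}\ln n .
\]
\end{defn}

The standard example is UCB \citep{ACF02}. With parameter $\alpha$, it plays at step $t$ an arm of largest \emph{index}. An arm with $j\ge1$ earlier rewards averaging $\hat\mu$ has index $\hat\mu+\sqrt{(\alpha+2)\ln t/(2j)}$, and an unplayed arm has index $+\infty$.

\begin{lem}\label{lem:ucb}
For every $\alpha\ge3$, UCB with parameter $\alpha$ is $\alpha$-robust.
\end{lem}

See Appendix~\ref{app:ucb} for the proof.

\section{The Regret of MultiSBM}\label{sec:main}

Algorithm~\ref{alg:multi} recalls the reduction. It is helpful to picture a token moving on $X$. When the token is at $x$, the machine $S_x$ names an opponent, observes the duel, and sends the token to that opponent.

\begin{algorithm}[t]
\caption{(\MultiSbm): The reduction of \citet{AKJ14}.}
\label{alg:multi}
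\begin{algorithmic}[1]
\STATE create a fresh SBM $S_x$ over $X$ for each $x\in X$, and pick any $x_1\in X$
\FOR{$t=1,2,\dots$}
\STATE $y_t\leftarrow\operatorname{advance}(S_{x_t})$
\STATE play $(x_t,y_t)$ and receive $b_t$
\STATE $\operatorname{feedback}(S_{x_t},b_t)$
\STATE $x_{t+1}\leftarrow y_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Suppose that the SBMs are $\alpha$-robust for some $\alpha\ge2$. Then for every $T\ge1$, \MultiSbm{} satisfies
\begin{equation}\label{eq:main}
\E[R(T)]\le20\alpha H\Bigl(\ln(T+3)+\sum_{x\ne x^*}\ln\frac{20\alpha K\ln(T+3)}{\Delta_x^2}\Bigr).
\end{equation}
In particular, for $T\ge3$ and $\alpha=\max(3,\ln K/\ln\ln T)$, the expected regret is
\begin{equation}\label{eq:akj}
O\Bigl(H\alpha\ln T+H\alpha\Bigl(K\ln K+K\ln\ln T-\sum_{x\ne x^*}\ln\Delta_x\Bigr)\Bigr),
\end{equation}
and UCB with parameter $\alpha$ has the required robustness.
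\end{thm}

The second assertion is Theorem~4.2 of \citet{AKJ14}. The proof, in Appendix~\ref{app:main}, tracks one number per arm. Let $m_x$ be the expected number of visits of the token to $x$, plus a constant. We show that $S_x$ sends the token to a suboptimal arm $y$ only $O(\alpha\Delta_y^{-2}\ln m_x)$ times in expectation. Adding up the arrivals at $y$ gives
\[
m_y\le20\alpha\Delta_y^{-2}\sum_{x\in X}\ln m_x .
\]
Inserting the trivial bound $m_x\le T+3$ on the right, and then inserting the result once more, gives \eqref{eq:main}.

\section{Notes}

\paragraph{The Robustness Parameter:} By \eqref{eq:main} and Lemma~\ref{lem:ucb}, UCB with $\alpha=3$ serves for all $K$ and $T$ at once. The learner need not know the horizon, and the factor $\alpha$ in \eqref{eq:akj} becomes a constant.

\paragraph{The Robustness Threshold:} The appendix of \citet{AKJ14} treats UCB for $s\ge4(\alpha+4)\delta^{-2}\ln n$, and \citet{DWH20} put this threshold into the definition. Lemma~\ref{lem:ucb} covers the smaller threshold of Definition~\ref{def:robust}. Under the other convention, the proof of Theorem~\ref{thm:main} goes through with the constant $20$ replaced by $52$.

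\section{Future work}

The linear link function enters our proof only by ensuring that every machine faces the same best arm and the same gaps. For a general preference matrix, the best opponent of $x$ may vary with $x$. It would be interesting to determine the sharp regret of \MultiSbm{} in that case, and whether expected visit counts are still enough to obtain it.

\appendix

\section{Robustness of UCB}\label{app:ucb}

We use the inequality of \citet{H63}: if $\hat\mu$ is the average of $j$ i.i.d.\ variables in $[0,1]$ with mean $\mu$, and $\varepsilon>0$, then each of the events $\hat\mu\ge\mu+\varepsilon$ and $\hat\mu\le\mu-\varepsilon$ has probability at most $e^{-2j\varepsilon^2}$. We regard the successive rewards of each arm as an i.i.d.\ sequence drawn in advance.

\begin{proof}[Proof of Lemma~\ref{lem:ucb}]
Fix an arm $y$ of gap $\delta>0$, and $n,s$ as in Definition~\ref{def:robust}. If $s\ge n$ the event $N(n)>s$ is empty, and if $s<1$ the claimed bound exceeds $1$. So assume $1\le s<n$. Put $m:=\lfloor s\rfloor$ and $\beta:=\alpha+2$. Since $(4\alpha-2\beta)\delta^{-2}\ln n\ge2\ln2>1$, we have
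\[
n>m\ge2\beta\delta^{-2}\ln n\ge\alpha .
\]
If $N(n)>s$, then at some step $t$ with $m<t\le n$, arm $y$ has exactly $m$ earlier plays and a largest index. Writing $\mu^*$ for the mean of a fixed best arm, one of the following holds at that step.
\begin{enumerate}
\item \emph{The index of $y$ exceeds $\mu^*$.} As $\sqrt{\beta\ln t/(2m)}\le\delta/2$, the average of the first $m$ rewards of $y$ then exceeds its mean by at least $\delta/2$. This has probability at most $e^{-m\delta^2/2}\le n^{-\alpha-2}\le m^{-\alpha}/\alpha$.
\item \emph{The index of the best arm is at most $\mu^*$.} Then for some $t>m$ and $1\le j<t$, its first $j$ rewards average at most $\mu^*-\sqrt{\beta\ln t/(2j)}$. This has probability at most $\sum_{t>m}t\cdot t^{-\beta}\le m^{-\alpha}/\alpha$.
\end{enumerate}
Adding the two bounds and using $m>s/2$ proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

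We first pass from fixed horizons to random ones. The time $\tau$ below need not be a stopping time, and may depend on the run of the policy in any way.

\begin{lem}\label{lem:random}
Let $N(n)$ count the plays of an arm of gap $\delta>0$ in the first $n$ steps of an $\alpha$-robust policy, where $\alpha\ge2$, and put $c:=4\alpha/\delta^2$. Then every bounded random integer $\tau\ge1$ satisfies
\[
\E[N(\tau)]\le c\ln\E[\tau]+5 .
\]
\end{lem}

\begin{proof}
The value $N(\tau)$ is the number of integers $k\ge0$ with $N(\tau)>k$. At most $2+c\ln\tau$ of these lie below $\max(2,c\ln\tau)$. Each of the others has $\tau\le n_k:=\lfloor e^{k/c}\rfloor$, and hence $N(n_k)>k$. Therefore
\[
N(\tau)\le2+c\ln\tau+\sum_{k\ge2}\mathbf 1\{N(n_k)>k\}.
\]
The horizon $n_k$ is deterministic and $k\ge c\ln n_k$, so robustness gives $\Pr[N(n_k)>k]\le4/k^2$ for $k\ge2$. These bounds sum to less than $3$. Now take expectations and use Jensen's inequality, $\E[\ln\tau]\le\ln\E[\tau]$.
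\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Independently for each $x$, generate in advance an infinite run of $S_x$ on Bernoulli arms with means $(p_{xy})_{y\in X}$. Whenever $x_t=x$, read $(y_t,b_t)$ from the next unused step of that run. By \eqref{eq:link} this reproduces the law of \MultiSbm, and arm $y$ has gap $\Delta_y/2$ in every run. Let $N_{xy}(n)$ count the plays of $y$ in the first $n$ steps of the run of $S_x$, and set
\[
\rho_x:=\#\{t\le T:x_t=x\},\qquad m_x:=\E[\rho_x]+3,\qquad L:=\sum_{x\in X}\ln m_x .
\]
Since $3\le m_x\le T+3$, we have $K\le L\le K\ln(T+3)$.

Every left arm after the first is the right arm of the preceding round, so
\begin{equation}\label{eq:flow}
\rho_y\le1+\sum_{x\in X}N_{xy}(\rho_x).
\end{equation}
For $y\ne x^*$, take expectations and bound each term by Lemma~\ref{lem:random}, with $\tau=\rho_x+3$ and $\delta=\Delta_y/2$. As $4+5K\le7L\le4\alpha L/\Delta_y^2$, this gives
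\begin{equation}\label{eq:key}
m_y\le4+5K+\frac{16\alpha L}{\Delta_y^2}\le\frac{20\alpha L}{\Delta_y^2}.
\end{equation}
Arm $y$ is played $\rho_y$ times on the left and at most $\rho_y+1$ times on the right. Hence, by \eqref{eq:regret} and \eqref{eq:key},
\[
\E[R(T)]\le\sum_{y\ne x^*}\Delta_y m_y\le20\alpha HL .
\]
On the other hand, \eqref{eq:key} and $L\le K\ln(T+3)$ give
\[
L=\ln m_{x^*}+\sum_{y\ne x^*}\ln m_y\le\ln(T+3)+\sum_{y\ne x^*}\ln\frac{20\alpha K\ln(T+3)}{\Delta_y^2}.
\]
The last two displays prove \eqref{eq:main}.

Finally, let $T\ge3$ and $\alpha=\max(3,\ln K/\ln\ln T)$. Then $\ln(T+3)\le2\ln T$ and $\alpha\le11K$, so $\ln(20\alpha K\ln(T+3))=O(\ln K+\ln\ln T)$ and \eqref{eq:akj} follows. The claim about UCB is Lemma~\ref{lem:ucb}.
\end{proof}

\section{Extension to Policies without Tail Bounds}\label{app:ext}

Nothing above depends on this appendix. Here we use the independence of the $K$ runs to replace robustness by a hypothesis on expectations, at the price of a factor $3$ in the leading term. The notation is that of Appendix~\ref{app:main}.

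\begin{thm}\label{thm:ext}
Let $a\ge1$, and suppose that $\E[N_{xy}(n)]\le a\Delta_y^{-2}\ln n$ for all $x\in X$, $y\ne x^*$ and $n\ge2$. Then for every $T\ge3$, \MultiSbm{} satisfies
\[
\E[R(T)]\le\frac12+aH\Bigl(3\ln T+\sum_{x\ne x^*}\ln\frac{3aK\ln T}{\Delta_x^3}\Bigr).
\]
\end{thm}

\begin{proof}
Put $Q_x(n):=\sum_y\Delta_yN_{xy}(n)$, so that $\E[Q_x(n)]\le aH\ln n$ for $n\ge2$. By \eqref{eq:regret} and $x_{t+1}=y_t$,
\[
\E[R(T)]\le\frac12+\sum_{x\in X}\E[Q_x(\rho_x)].
\]
The term $x=x^*$ is at most $aH\ln T$. Fix $x\ne x^*$ and define
\[
D:=1+\sum_{z\ne x}N_{zx}(T),\qquad \tau:=\lceil2D/\Delta_x\rceil .
\]
Then $\tau\ge2$ is independent of the run of $S_x$, and $\E[\tau]\le3\E[D]/\Delta_x\le3aK\Delta_x^{-3}\ln T$.

By \eqref{eq:flow}, at most $D$ of the first $\rho_x$ plays of $S_x$ differ from $x$. If $\rho_x>\tau$, it follows that $N_{xx}(\rho_x)\ge\tau-D\ge D/\Delta_x$, and so $Q_x(\rho_x)\le D+\Delta_xN_{xx}(\rho_x)\le2\Delta_xN_{xx}(T)$. If $\rho_x\le\tau$, then $Q_x(\rho_x)\le Q_x(\tau)$. In both cases,
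\[
Q_x(\rho_x)\le Q_x(\tau)+2\Delta_xN_{xx}(T).
\]
Conditioning on $\tau$ and applying Jensen's inequality yields
\[
\E[Q_x(\rho_x)]\le aH\ln\E[\tau]+\frac{2a\ln T}{\Delta_x}.
\]
Summing over $x\ne x^*$ completes the proof.
\end{proof}

\end{document}
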